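# A Lower Bound on the Passes Needed to Go Beyond Squared Variance in a Principal Subspace Network

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Linear networks descended from the Oja (1982) neuron find the principal subspace of their input. The classical ones (Williams, 1985; Oja, 1989) transmit each selected component with its variance $\lambda$ unchanged. Plumbley (n.d.) obtained output variance $\lambda^2$ instead, by adding a phase in which a simulated signal passes backward and then forward through the weights. It is natural to ask whether a few more passes would give $\lambda^3$.

We show that they would not. We consider networks with $M$ outputs and $N>M$ inputs which store only their weight matrix and use one input sample per update. They must learn exactly for all input distributions in a basic class, and must keep the whole set of correct weight matrices stable, whatever the basis of the subspace. Between passes, any nonlinear, adaptive or random computation is allowed.

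If the number of passes per update is bounded independently of $M$, we prove that the input variance of a component must be a *rational* function of its gain. Among the laws $\lambda^\alpha$ with $\alpha>1$, this leaves exactly
$$\alpha=2,\ 3/2,\ 4/3,\ 5/4,\ \dots$$
Every other $\alpha>1$, and in particular every $\alpha>2$, needs a number of passes proportional to $M$. For rules whose weights decay when the input is silent, we also find the exact cost of each listed law when $M$ is large enough, and Plumbley's two passes are optimal. Finally we give a lower bound for approximating $\lambda^3$, for decaying rules driven by the input covariance.

## 2 Subspace algorithms and variance laws

The network computes $y=Wx$, where $W$ is $M\times N$ with $N>M$. The input has zero mean and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Write
$$G=WW^T,\qquad P=W^TW=\sum_{i=1}^M s_iv_iv_i^T,$$
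with the $v_i$ orthonormal. We call the $s_i$ the *gains*. Let $\Pi_b$ be the projector onto the eigenspace of $P$ with eigenvalue $b$, so that $\Pi_0$ projects onto $\ker W$.

A *law* is a strictly monotone $C^1$ function $g:J\to(0,\infty)$ on an open interval $J\subseteq(0,\infty)$. It asks that a component of variance $g(s)$ receive gain $s$, and hence output variance $sg(s)$. Output variance $\lambda^\alpha$ corresponds to $g(s)=s^{1/(\alpha-1)}$. The *degree* of a rational law is the larger of the degrees of its numerator and denominator in lowest terms.

Let $\mathcal W$ be the set of matrices with all gains in $J$. We say that $W\in\mathcal W$ is *matched* to $\Sigma$ if
$$\Sigma=\Sigma_W+R,\qquad \Sigma_W=\sum_{i=1}^M g(s_i)v_iv_i^T,\tag{1}$$
where $WR=0$ and the eigenvalues of $R$ on $\ker W$ lie strictly between $0$ and $\min_i g(s_i)$. In other words, $W$ spans the principal subspace and obeys the law.

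An input is *admissible* if it takes finitely many values, $\lambda_N>0$, $\lambda_M>\lambda_{M+1}$, and $\lambda_1,\dots,\lambda_M\in g(J)$. Its matched set is then a single orbit $\{QW: Q\text{ orthogonal}\}$, on which $P$ is constant.

A *pass* is a product $Wu$ or $W^Tz$. A deterministic $k$-pass function of $W$ is the output of a procedure which sees $W$ only through at most $k$ passes. Its choice of each pass, and its output, are arbitrary Borel functions of the earlier results. A *$k$-pass function* is an average $E_\omega f_\omega(W)$ of a jointly measurable family of these, with $E_\omega|f_\omega|$ bounded on compact subsets of $\mathcal W$. We will use three elementary properties:

- Linear combinations of $k$-pass functions are $k$-pass, since we can evaluate one term chosen at random and rescale it.
- The product of a $k$-pass and an $l$-pass function is $(k+l)$-pass, by independent runs.
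- Each weight $W_{ij}$ is a one-pass function.

Let $\eta F(W,x)$ be the weight update for sample $x$, averaged over any internal randomness. We call this a *$k$-pass rule* if each $F_{ij}(\cdot,x)$ is a locally Lipschitz $k$-pass function on $\mathcal W$. Different weights may even use different passes. As usual we study the o.d.e.
$$dW/dt=E_xF(W,x).\tag{2}$$
A fixed cycle of phases has the same o.d.e. as a random choice from the cycle, so it is included.

The rule *learns* $g$ if, for every admissible input, the matched set is asymptotically stable for (2). This means that it is Lyapunov stable and attracts all nearby matrices. The rule is *decaying* if silent input shrinks the weights, that is,
$$\rho(W)=-\mathrm{Tr}\,(W^TF(W,0))>0\quad\text{on }\mathcal W.\tag{3}$$
Plumbley's rule $F=yx^T-WW^TW$ is a decaying two-pass rule which learns $g(s)=s$. Table 1 shows what we shall prove about decaying rules.

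| Output variance | $g(s)$ | Least number of passes |
|---|---|---|
| $\lambda^2$ | $s$ | $2$, if $M\ge9$ |
| $\lambda^{1+1/d}$, $d=2,3,\dots$ | $s^d$ | $d+1$, if $M\ge 6d+3$ |
| $\lambda^\alpha$, any other $\alpha>1$ | $s^{1/(\alpha-1)}$ | between $(M-3)/6$ and $M$ |

Table 1: Cost of the power laws for decaying rules. For arbitrary rules, the last row holds with lower bound $(M-9)/12$.

Baldi & Sadowski (2016) catalogue local rules which are polynomials of low degree. Other laws, such as whitening, have been obtained with additional plastic weights (e.g. Pehlevan & Chklovskii, 2015), which our model excludes.

The closest lower bounds are those for matrix-vector queries (Sun et al., 2019). Chewi et al. (2023) reduce adaptive algorithms to block Krylov methods. Dereziński, Epperly & Meyer (2026) show that a spectral sum is costly to estimate when its summand has no good polynomial approximation. These bounds concern a single run which must probably be accurate, whereas a learning rule averages indefinitely many runs of arbitrary variance. Such averages need not be polynomials: one pass already gives an unbiased estimate of $|\det W|^{-1}$ for square $W$ (Sohl-Dickstein, 2020). Moreover, a learning rule need not estimate any prescribed function, since only its stable set is specified. Our proof has to allow for both freedoms.

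## 3 Lower bound on the number of passes

**Theorem 1** *Suppose that a $k$-pass rule, $k\ge1$, learns the law $g$.*

*(a) If $M\ge12k+9$, then $g$ is rational of degree at most $2k+1$.*

*(b) If the rule is decaying and $M\ge6k+3$, then $g$ is rational of degree at most $k$. The degree is at most $k-1$ unless this rational function has a pole at $0$.*

We first reduce the dependence on $x$ to a quadratic form. We then show that when two equal gains $\xi$ are deleted from a fixed list, averages of functions computed in $r$ passes are polynomials in $\xi$ of degree at most $r$. The deletion also removes two input components of variance $g(\xi)$, and this forces $g$ to be a ratio of such polynomials.

The first step is a form of Osband's principle (Osband, 1985; Dimitriadis, Fissler & Ziegel, 2024).

**Lemma 1** *Fix $W\in\mathcal W$. Let $h:\mathbb R^N\to\mathbb R$ have mean zero under every admissible input to which $W$ is matched. Then there is a symmetric matrix $A$ such that, for all $x$,*
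$$\tfrac12\big(h(x)+h(-x)\big)=h(0)+x^TAx,\qquad h(0)+\mathrm{Tr}(A\Sigma_W)=0,\qquad \mathrm{Tr}(A\Pi_0)=0.\tag{4}$$

**Proof** Put $e(x)=\frac12(h(x)+h(-x))-h(0)$, and let $W$ be matched to $\Sigma$. Suppose that a matrix $T$ has two finite representations $\sum a_lx_lx_l^T=\sum a'_lx'_lx_l'^T$ with positive coefficients. For small $\delta>0$, the matrix $\Sigma-\delta T$ is positive definite, so it equals $\delta\sum_{n=1}^Nz_nz_n^T$ for some vectors $z_n$.

Put mass $\delta a_l/2$ at each of $\pm x_l$, mass $\delta/2$ at each of $\pm z_n$, and the remaining mass at $0$. This input has covariance $\Sigma$, so
$$h(0)+\delta\sum a_le(x_l)+\delta\sum e(z_n)=0.$$
The same holds for the second representation, giving $\sum a_le(x_l)=\sum a'_le(x'_l)$. Thus $e$ respects every linear relation among the matrices $xx^T$, and so $e(x)=x^TAx$ for a symmetric $A$.

It follows that $h(0)+\mathrm{Tr}(A\Sigma_W)+\mathrm{Tr}(AR)=0$ for all $R$ allowed in (1). These form an open set of symmetric matrices on $\ker W$, which gives the other two identities. **QED.**

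Let $\mathcal F_r$ be the linear span of the functions $f$ and $W_{ij}f$, where $f$ is $r$-pass. Consider a finite signed measure $\sigma$ with compact support in $\mathcal W$. We call it *$r$-null* if it is invariant under $W\mapsto QW$ for orthogonal $Q$, and its image under $W\mapsto V^TPV$ is zero for every $N\times r$ matrix $V$ with orthonormal columns. The next lemma uses the Fourier argument of Cramér & Wold (1936) to deal with adaptive passes.

**Lemma 2** *If $r<N$, $\sigma$ is $r$-null and $f\in\mathcal F_r$, then $\int f\,d\sigma=0$.*

**Proof** Let $\hat\sigma(\Xi)=\int e^{i\,\mathrm{Tr}(\Xi^TW)}d\sigma$. A matrix $\Xi$ of rank at most $r$ can be written $BV^T$ with $V$ as above. The average over $Q$ of $e^{i\,\mathrm{Tr}(B^TQWV)}$ depends on $W$ only through the Gram matrix $V^TPV$ of $WV$. Hence $\hat\sigma(\Xi)=0$.

The transform of each measure $W_{ij}\sigma$ also vanishes at $\Xi$. To see this, put $\Psi=\int We^{i\,\mathrm{Tr}(\Xi^TW)}d\sigma$, and let $\Pi$ project onto the column space of $\Xi$. Invariance under $Q=2\Pi-I$ gives $\Psi=\Pi\Psi$. For any $\Delta$, the matrix $\Xi+\delta\Pi\Delta$ has rank at most $r$. Differentiating $\hat\sigma(\Xi+\delta\Pi\Delta)=0$ at $\delta=0$ gives $\Pi\Psi=0$, so $\Psi=0$.

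It now suffices to prove the following claim: if the transform of a finite signed measure $\nu$ vanishes on all matrices of rank at most $r$, then $\int f\,d\nu=0$ for every bounded deterministic $r$-pass $f$. General $r$-pass functions then follow by truncating the output, dominated convergence and Fubini's theorem.

We use induction on $r$. For $r=0$, the function is constant and $\hat\nu(0)=0$. For $r\ge1$ the first pass is fixed. Suppose it returns $y=Wu$, the backward case being symmetric. Disintegrate $\nu=\int\nu_y\,m(dy)$, where $m$ is the image of $|\nu|$, and $\nu_y$ is a signed measure of total variation one on $\{W:Wu=y\}$. If $\Xi$ has rank at most $r-1$, then for all $\zeta\in\mathbb R^M$,
$$0=\hat\nu(\Xi+\zeta u^T)=\int e^{i\zeta^Ty}\,\hat\nu_y(\Xi)\,m(dy).$$
So $\hat\nu_y(\Xi)=0$ for almost every $y$. By continuity in $\Xi$ and a countable dense set, one exceptional null set serves for all such $\Xi$. On $\{Wu=y\}$, the function $f$ agrees with an $(r-1)$-pass function. By induction $\int f\,d\nu_y=0$ for almost every $y$. **QED.**

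For a list $S$ of $M$ gains, let $E_S$ denote expectation over $W=Q\,(\mathrm{diag}(S)^{1/2},0)\,U^T$, where $Q$ and $U$ are independent, uniformly distributed orthogonal matrices. Write $\bar\Pi_b=\Pi_b/\mathrm{Tr}\,\Pi_b$.

The next lemma is the main step. It is modelled on knot identities for splines (Micchelli, 1980). Splines are known to describe the corners of unitarily invariant random matrices (Olshanski, 2013).

**Lemma 3** *Let $1\le r<N$, and let $c(W)$ and the entries of a symmetric matrix $A(W)$ lie in $\mathcal F_r$. Let $X\subset J$ be finite, and let $S^+$ be a list of $M+2$ points of $X$ containing each point at least three times. Let $S_\xi$ be $S^+$ with two copies of $\xi$ deleted. Then there are polynomials $p,q$ of degree at most $r$ such that, for all $\xi\in X$,*
$$p(\xi)=2E_{S_\xi}\mathrm{Tr}(A\bar\Pi_\xi),\qquad E_{S_\xi}\big(c+\mathrm{Tr}(A\Sigma_W)\big)=q(\xi)-g(\xi)p(\xi).\tag{5}$$
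*If $\mathrm{Tr}(A\Pi_0)=0$ identically, we can take $p(0)=0$.*

**Proof** Let $\sigma_\xi$ be the distribution of $W$ under $E_{S_\xi}$. For real coefficients $(\gamma_\xi)_{\xi\in X}$ and a fixed $b\in X\cup\{0\}$, consider the measures
$$\sum_\xi\gamma_\xi\sigma_\xi,\qquad \sum_\xi\gamma_\xi\bar\Pi_b\,\sigma_\xi,\qquad \sum_\xi\gamma_\xi(\bar\Pi_\xi-\bar\Pi_0)\,\sigma_\xi.\tag{6}$$
We claim that the first two are $r$-null, entry by entry, if $\sum\gamma_\xi\xi^j=0$ for $0\le j\le r$. We claim the same for the third if this holds just for $1\le j\le r$. All three are clearly invariant under $W\mapsto QW$.

Let $B$ be an $N\times r$ standard Gaussian matrix with rows $\beta_n^T$. Let $d_1,\dots,d_N$ be the list $S_\xi$ followed by $N-M$ zeros. Put
$$C_0=\sum_n\beta_n\beta_n^T,\qquad C_1=\sum_nd_n\beta_n\beta_n^T,$$
and let $K_b$ be the average of $\beta_n\beta_n^T$ over those $n$ with $d_n=b$. For fixed $V$, the frame $U^TV$ is distributed as $BC_0^{-1/2}$. Therefore $V^TPV$ and the matrices $V^T\bar\Pi_bV$ are jointly distributed as
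$$C_0^{-1/2}C_1C_0^{-1/2}\quad\text{and}\quad C_0^{-1/2}K_bC_0^{-1/2}.\tag{7}$$

For small symmetric $r\times r$ matrices $Y,Z$, put $H(s)=I+Y+sZ$ and $\chi=\exp(-\frac12\mathrm{Tr}(YC_0+ZC_1))$. Gaussian integration, one row at a time, gives
$$E\chi=\prod_n\det H(d_n)^{-1/2}=a\det H(\xi),\qquad E(K_b\chi)=a\,H(b)^{-1}\det H(\xi),\tag{8}$$
where
$$a=\det H(0)^{-(N-M)/2}\prod_{s\in S^+}\det H(s)^{-1/2}$$
does not depend on $\xi$. For fixed $b$, both expressions in (8) are polynomials in $\xi$ of degree at most $r$. Also
$$E\big((K_\xi-K_0)\chi\big)=a\big(\mathrm{adj}\,H(\xi)-H(0)^{-1}\det H(\xi)\big)\tag{9}$$
is such a polynomial, and it vanishes at $\xi=0$.

Under the stated conditions, the $\gamma$-weighted sums of (8) and (9) therefore vanish for all small $Y,Z$. By uniqueness of Laplace transforms, they still vanish when $\chi$ is replaced by any bounded Borel function of $(C_0,C_1)$. With (7), this proves the claim for the first measure.

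Let $\tau$ be the second or third measure, let $\psi$ be a bounded Borel function, and put $\Theta=\int\psi(V^TPV)\,d\tau$. This symmetric matrix has three properties.

- $V^T\Theta V=0$. This follows from the preceding paragraph and (7), first restricting to $C_0\succeq\delta I$ and then letting $\delta\to0$. The limit is justified because $0\preceq K_b\preceq C_0$.
- $\mathrm{Tr}\,\Theta=0$, since the trace of $\tau$ is either the first measure or zero.
- $O^T\Theta O=\Theta$ for every orthogonal $O$ with $OV=V$, since each $\sigma_\xi$ is invariant under $W\mapsto WO$.

The first and third properties make $\Theta$ a multiple of $I-VV^T$, and the second makes it zero. This completes the claim.

Now apply Lemma 2 to (6). The functions $\xi\mapsto E_{S_\xi}c$ and $\xi\mapsto E_{S_\xi}\mathrm{Tr}(A\bar\Pi_b)$ are annihilated by every $\gamma$ which annihilates $1,\xi,\dots,\xi^r$. They therefore agree on $X$ with polynomials of degree at most $r$. Likewise $E_{S_\xi}\mathrm{Tr}(A(\bar\Pi_\xi-\bar\Pi_0))$ agrees with such a polynomial having no constant term. Adding the case $b=0$ gives $p$, with $p(0)=0$ if $\mathrm{Tr}(A\Pi_0)=0$.

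Finally, let $m_b$ be the multiplicity of $b$ in $S^+$. When the gains are $S_\xi$,
$$\Sigma_W=\sum_{b\in X}m_bg(b)\bar\Pi_b-2g(\xi)\bar\Pi_\xi .$$
So (5) holds with $q(\xi)=E_{S_\xi}c+\sum_bm_bg(b)E_{S_\xi}\mathrm{Tr}(A\bar\Pi_b)$. **QED.**

**Proof of Theorem 1** Put $D(W,x)=W^TF(W,x)+F(W,x)^TW$, so that $dP/dt=E_xD$. A stable compact set is forward invariant, and $P$ is constant on the matched set. Hence $E_xD(W,x)=0$ whenever $W$ is matched to an admissible input. Define
$$\begin{aligned}\phi(W,x)&=\mathrm{Tr}\big(D(W,0)D(W,x)\big),& r&=2k+1&&\text{in case (a)},\\ \phi(W,x)&=\tfrac12\mathrm{Tr}\,D(W,x),& r&=k&&\text{in case (b)}.\end{aligned}$$
In both cases $\phi(\cdot,x)\in\mathcal F_r$ and $M\ge3(2r+1)$.

Apply Lemma 1 to $\phi(W,\cdot)$, and write $c(W)=\phi(W,0)$. We obtain $A(W)$ with
$$c+\mathrm{Tr}(A\Sigma_W)=0,\qquad \mathrm{Tr}(A\Pi_0)=0.\tag{10}$$
By polarisation, the entries of $A$ are fixed linear combinations of values of $\phi(W,\cdot)$ at fixed points. So they lie in $\mathcal F_r$, as does $c$.

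Call a set $X$ of $2r+1$ points of $J$ *good* if $E_Sc\neq0$ for some list $S$ of $M$ points of $X$ containing each at least three times. In case (b) every $X$ is good, because $c=-\rho<0$.

In case (a) we show that every $X$ is a limit of good sets. Choose such a list $S$, a matrix $W_1$ with these gains, and a symmetric admissible input, of covariance $\Sigma$, to which $W_1$ is matched. For $\theta$ near $1$, let $W_\theta$ have the same singular vectors and gains $g^{-1}(\theta g(s_i))$, so that it is matched to $\theta\Sigma$. Lemma 1, applied to the entries of $D(QW_\theta,\cdot)$, shows that under our original input
$$E_xD(QW_\theta,x)=(1-\theta^{-1})\,D(QW_\theta,0).$$
Suppose that $D(QW_\theta,0)=0$ for all $Q$. For $W$ of full row rank, $dP/dt=0$ implies $dW/dt=\Omega W$ with $\Omega$ skew. So (2) is tangent to the orbit $\{QW_\theta\}$, which is therefore invariant. For $\theta\ne1$ close enough to $1$, this contradicts attraction to the matched set.

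For these $\theta$, the continuous function $c=\|D(W,0)\|^2$ is thus positive somewhere on the orbit. Hence $g^{-1}(\theta g(X))$ is good, and it tends to $X$ as $\theta\to1$.

Now let $X$ be good, with list $S$. By (10), some $b\in X$ has $E_S\mathrm{Tr}(A\bar\Pi_b)\ne0$. Form $S^+$ by adding two copies of $b$ to $S$, so that $S_b=S$. Lemma 3 gives $q=gp$ on $X$, with $p(0)=0$ and $p(b)\ne0$. Therefore the $2r+1$ functions
$$1,\ s,\ \dots,\ s^r,\qquad sg(s),\ \dots,\ s^rg(s)\tag{11}$$
have zero determinant when evaluated on $X$. By continuity the same is true for every set of $2r+1$ points, so the functions (11) are linearly dependent on $J$.

Thus $q=gp$ throughout $J$, for some polynomials of degree at most $r$ with $p\not\equiv0$ and $p(0)=0$. So $g$ is rational of degree at most $r$. If $q/p$ has no pole at $0$, then $q(0)=0$, and a factor $s$ cancels. **QED.**

The function $s^{1/(\alpha-1)}$ is rational on an interval only when $1/(\alpha-1)$ is an integer. Theorem 1 therefore gives all the lower bounds in Table 1. They hold however narrow the range $g(J)$ of input variances may be.

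## 4 Implementation and approximate laws

Extending Plumbley's backward-forward form gives the upper bounds. Start from a simulated output $z_0$ with $E(z_0z_0^T)=I$, such as $\sqrt M$ times a randomly chosen coordinate vector. Pass it to and fro:
$$z_1=W^Tz_0,\qquad z_2=Wz_1,\qquad z_3=W^Tz_2,\quad\dots$$
Then
$$E(z_{2a}z_{2b+1}^T)=G^{a+b}W.\tag{12}$$
The consecutive signals $z_j$ and $z_{j+1}$ thus give $G^jW$ on average, using $j+1$ passes.

**Theorem 2** *Let $g$ be an increasing law. It is learned by a decaying $M$-pass rule. If it is rational of degree $d$, it is also learned by a decaying $(d+1)$-pass rule, for every $M<N$.*

**Proof** In the rational case, write $g=q/p$ in lowest terms with $p>0$ on $J$. For the $M$-pass rule, take $p=1$ and $q=g$. Use
$$F(W,x)=p(G)Wxx^T-q(G)W.\tag{13}$$
In the rational case this is a $(d+1)$-pass rule by (12). In the other case, $M$ backward passes read all of $W$. The rule is decaying since $\rho=\sum s_iq(s_i)>0$.

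Let $\Gamma'=g$, and consider the cost function
$$L=\tfrac12\mathrm{Tr}\,\Gamma(G)-\tfrac12\mathrm{Tr}(W\Sigma W^T).$$
Its gradient is $\nabla L=g(G)W-W\Sigma$, and (2) becomes $dW/dt=-p(G)\nabla L$. So $L$ strictly decreases except at critical points.

With the gains in decreasing order, von Neumann's trace inequality gives $\mathrm{Tr}(P\Sigma)\le\sum\lambda_is_i$. Each $\Gamma(s)-\lambda_is$ is least at $s=g^{-1}(\lambda_i)$, so the matched matrices minimise $L$.

At a critical point we have $\Sigma v_i=g(s_i)v_i$, so the row space of $W$ is invariant under $\Sigma$. Near the matched set this row space must be the principal subspace, since $\lambda_M>\lambda_{M+1}$. Every nearby critical point is therefore matched, and $L$ is a strict Lyapunov function for the matched set. **QED.**

This completes Table 1. For $g(s)=s^d$, rule (13) is purely local. It has a Hebbian phase $yx^T$, and an anti-Hebbian phase pairing $z_d$ with $z_{d+1}$. The case $d=1$ is Plumbley's algorithm.

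We may also ask how well a few passes can *approximate* cubed variance, for which $g(s)=\sqrt s$. Take principal variances in $[1,3]$, the range used in Plumbley's simulations, so that the gains lie in $[1,9]\subset J$. Consider a decaying rule which is affine in $xx^T$, as (13) is. With the Frobenius norm, it satisfies
$$\tfrac12\,d\|W\|^2/dt=\mathrm{Tr}(A(W)\Sigma)-\rho(W)\tag{14}$$
for a symmetric matrix $A(W)$.

Call the rule *$\varepsilon$-accurate* if (14) is at most $\varepsilon\rho(W)$ in absolute value whenever $W$ has gains in $[1,9]$ and is matched to $\Sigma$. This asks only that growth and decay balance to relative error $\varepsilon$ at the correct weights. Let $\kappa$ be the ratio of the largest to the smallest decay rate $\rho(W)$ among matrices with gains in $[1,9]$.

**Theorem 3** *Suppose that a decaying $k$-pass rule, $k\ge1$, is affine in $xx^T$ and $\varepsilon$-accurate for cubed variance, with $0<\varepsilon\le\frac12$ and $M\ge6k+6$. Then*
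$$\kappa\ \ge\ \big(\varepsilon M\,10^{2k+1}\big)^{-\ell},\qquad \ell=\Big\lfloor\frac{M-2k-2}{4k+4}\Big\rfloor\ge1.\tag{15}$$

**Proof** Both $\rho$ and the entries of $A$ lie in $\mathcal F_k$. Letting $R\to0$ in (1) gives $|\mathrm{Tr}(A\Sigma_W)-\rho|\le\varepsilon\rho$.

Put $n=2k+1$, and let $X$ consist of the squares of the points $u_j=2+\cos(j\pi/n)$, $0\le j\le n$. Let $S$ be a list of $M$ points of $X$ containing each at least three times. Since $E_S\mathrm{Tr}(A\Sigma_W)\ge\frac12E_S\rho$, some $b\in X$ satisfies
$$2\sqrt b\;E_S\mathrm{Tr}(A\bar\Pi_b)\ge E_S\rho/M.$$
Add two copies of $b$ to form $S^+$, and apply Lemma 3 with $c=-\rho$. This gives $\sqrt b\,p(b)\ge E_S\rho/M$. The polynomial $h(u)=q(u^2)-u\,p(u^2)$ has degree at most $n$, and by (5)
$$|h(u_j)|\le\delta,\qquad\text{where }\delta=\varepsilon\max_{\xi\in X}E_{S_\xi}\rho .$$

For real $u$ outside $[1,3]$, the Lagrange basis polynomials for the nodes $u_j$ alternate in sign. Hence $|h(u)|\le\delta\,|T_n(u-2)|$, where $T_n$ is the Chebyshev polynomial. In particular $|h(-\sqrt b)|\le\delta\,T_n(5)\le10^n\delta$, so
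$$\sqrt b\,p(b)=\tfrac12\big(h(-\sqrt b)-h(\sqrt b)\big)\le10^n\delta .$$
Consequently some list $S'=S_\xi$ satisfies
$$E_S\rho\le\varepsilon M\,10^n\,E_{S'}\rho,$$
and no multiplicity falls by more than two from $S$ to $S'$.

Starting with all multiplicities at least $\lfloor M/(2k+2)\rfloor$, we can take $\ell$ such steps. This gives $\min\rho\le(\varepsilon M10^n)^\ell\max\rho$. **QED.**

Since $\kappa\ge1$ and $\ell\ge1$, any rule in Theorem 3 has
$$2k+1\ge\log_{10}\frac1{\kappa\varepsilon M}.$$
If $10^{2k+1}\le1/(2\varepsilon M)$, its decay rate must vary by a factor of at least $2^\ell$, which is exponential in $M/k$.

Conversely, use (13) with $p=1$ and with $q$ the Taylor polynomial of $\sqrt s$ of degree $d$ about $s=5$. This gives $\varepsilon=O(0.8^d)$ with bounded $\kappa$. So for rules of this kind with bounded $\kappa$, and for $2^{-M}\le\varepsilon\le M^{-2}$ with $M$ large, the number of passes required is of order $\log(1/\varepsilon)$.

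## 5 Conclusions

Within the model of Section 2, an increasing law can be learned in a number of passes independent of $M$ if and only if it is rational. Squared variance is the highest power law of this kind, and every higher power needs a number of passes of order $M$. Among decaying rules with $M\ge9$, Plumbley's two passes cannot be reduced.

The bound does not cover networks with additional stored variables, or updates which combine several samples nonlinearly. It concerns the worst-case number of passes, so randomly truncated series (Han, Avron & Shin, 2018) may have a smaller average cost. It also does not cover hierarchical rules in the style of Sanger (1989) which stabilise only the eigenvector basis, where each neuron can read its own gain in a single pass.
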